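# Moving the Winner to the Top: A Short Proof That Tideman's Rule Approximates Kemeny's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Elkind and Shah showed that the Kemeny score of a Tideman winner is within a factor of 2 of the optimum. We prove this theorem by a single move: take an optimal ranking and lift the Tideman winner to first place. The proof uses only the definitions of the two scores. It allows cyclic votes, and it works whether the Kemeny score counts individual disagreements or majority margins. For the first of these scores, and for votes that are rankings, the factor improves to 3/2. We also give one elementary proof of their two theorems on the limiting rules of the tournament noise model.

## 1 INTRODUCTION

Kemeny's rule looks for a ranking that disagrees with the voters as little as possible, and elects its first alternative. Finding such a ranking is $\mathcal{NP}$-hard [2]. Tideman's simplified Dodgson rule [8] is much easier to apply: it elects an alternative whose margins of defeat have the smallest sum.

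Elkind and Shah [6] connected the two rules while studying a noise model in which both the votes and the ground truth may contain cycles. They reached two principal conclusions. First, the model is tractable. Its most likely winners can be found in polynomial time, even in the limits of low and high noise, where they are Tideman winners and Borda winners, respectively (their Theorems 2, 5 and 6). Second, it approximates the classical ranking model, in the sense that a Tideman winner has at most twice the optimal Kemeny score (their Theorem 7).

**Our Contribution:** Our main purpose is to give a simpler proof of the approximation theorem. The original argument passes to a weighted graph and compares the optima of three restricted feedback arc set problems. We show that it suffices to move one alternative in one ranking (Section 4). We then prove the two limit theorems together, without comparing higher derivatives or appealing to root separation (Section 5). Apart from the factor 3/2 for rankings and an explicit noise threshold, the statements are those of Elkind and Shah.

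## 2 RELATED WORK

The only direct proof of the approximation theorem that we know is the one in [6]. It builds on the graph formulation of Kemeny's rule by Conitzer et al. [4]. We retain one of its ideas: the smallest Tideman score is a lower bound on the optimal Kemeny score. Relocating a single alternative is a standard local search step for ranking problems, used for example in the approximation scheme of Kenyon-Mathieu and Schudy [7]. Our observation is that one such step replaces the rest of the argument.

The product formula in Section 5 was found independently by Elkind and Shah and by Azari Soufiani et al. [1]. Elkind and Shah also suggested computing the limiting rules by evaluating this formula at an extreme noise level, which they obtained from Mahler's root separation theorem. We follow that suggestion, but need only the elementary estimate behind Cauchy's bound on roots.

## 3 PRELIMINARIES

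Let $A$ be a set of $m\ge2$ alternatives. A *tournament* orders each pair of alternatives, and a *ranking* is a transitive tournament. A *profile* $\pi$ is a list of $n\ge1$ tournaments, called *votes*. Write $n_{xy}$ for the number of votes that prefer $x$ to $y$, and put $\Delta_{xy}=n_{xy}-n_{yx}$. The total Kendall tau distance between $\pi$ and a ranking $\sigma$ is

$$d(\pi,\sigma)=\sum_{x\succ_\sigma y} n_{yx}. \tag{1}$$

**Voting rules.** Each of the following rules returns all alternatives with the best score.

- *The Borda count* maximizes $\mathrm{SC}^{BD}(a)=\sum_{x\ne a}n_{ax}$.
- *Tideman's rule* minimizes $\mathrm{SC}^{TD}(a)=\sum_{x\ne a}\max(0,\Delta_{xa})$.
- *Kemeny's rule* minimizes $\mathrm{SC}^{KM}(a)$, the least value of $d(\pi,\sigma)$ over rankings $\sigma$ with $a$ first.

## 4 TIDEMAN'S RULE VERSUS KEMENY'S RULE

### 4.1 THE APPROXIMATION THEOREM

**Theorem 1** (Elkind and Shah [6, Theorem 7])**.** *In any profile, if $a$ is a Tideman winner and $b$ is a Kemeny winner, then $\mathrm{SC}^{KM}(a)\le 2\,\mathrm{SC}^{KM}(b)$.*

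*Proof.* Take an optimal ranking $\sigma$ with $b$ first, and move $a$ to the top. Passing an alternative $x$ replaces the term $n_{ax}$ in (1) by $n_{xa}$. Hence

$$\mathrm{SC}^{KM}(a)-\mathrm{SC}^{KM}(b)\;\le\sum_{x\succ_\sigma a}\Delta_{xa}\;\le\;\mathrm{SC}^{TD}(a)\;\le\;\mathrm{SC}^{TD}(b)\;\le\;\sum_{x\ne b}n_{xb}\;\le\;\mathrm{SC}^{KM}(b). \tag{2}$$

The last step holds because $b$ is first in $\sigma$, so every $n_{xb}$ occurs in (1). □

**The margin score.** Elkind and Shah define the Kemeny score by (1), but their proof works with the *feedback* of a ranking, in which each $n_{yx}$ is replaced by $\max(0,\Delta_{yx})$. This lowers the cost of every ranking by the same constant

$$C=\sum_{\{x,y\}}\min(n_{xy},n_{yx}),$$

so a factor of 2 for feedback is the stronger statement. The proof above gives it word for word. It uses only that $n_{xy}\ge0$ and $n_{xy}-n_{yx}=\Delta_{xy}$, and the weights $\max(0,\Delta_{xy})$ have both properties.

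**Comparison with the original proof.** The argument in [6] introduces the optimal feedback $F(S)$ on a subset $S$ of the alternatives. It then combines three facts:

- an identity expressing the score of an alternative $x$ through $F(A\setminus\{x\})$;
- an inequality between $F(A\setminus\{a\})$ and $F(A\setminus\{a,b\})$;
- the monotonicity of $F$.

The proof above needs neither $F$, nor these facts, nor the translation of Kemeny's rule into a graph problem.

### 4.2 PROFILES OF RANKINGS

The factor 2 is tight under both scores when cyclic votes are allowed (Appendix A). For the score (1) and transitive votes, a short count improves it.

**Corollary 2.** *Suppose that every vote is a ranking and that Kemeny scores are defined by (1). If $a$ is a Tideman winner and $b$ is a Kemeny winner, then $\mathrm{SC}^{KM}(a)\le\frac32\,\mathrm{SC}^{KM}(b)$.*

*Proof.* Let $t=\mathrm{SC}^{TD}(a)$. By the first two inequalities of (2), it is enough to show that $\mathrm{SC}^{KM}(b)\ge2t$. A ranking with $b$ first has feedback at least $\mathrm{SC}^{TD}(b)\ge t$, so $\mathrm{SC}^{KM}(b)\ge C+t$.

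Each voter's favorite alternative has Tideman score at least $t$. As no margin exceeds $n$, this alternative loses to at least $t/n$ others, and the voter is in the strict minority on each of those pairs. Summing over the $n$ voters gives $C\ge t$. □

## 5 LIMITING VOTING RULES

### 5.1 THE TOURNAMENT MODEL

A hidden tournament is drawn uniformly at random. Each voter reports each of its comparisons correctly with probability $p\in(1/2,1)$, independently across voters and pairs. Put $\varphi=(1-p)/p$.

Given the votes, the hidden comparisons are still independent, and by Bayes' rule $a$ beats $x$ with probability $1/(1+\varphi^{\Delta_{ax}})$. Thus the set $\mathrm{MLE}^T_\varphi(\pi)$ of alternatives most likely to beat all others consists of the minimizers of

$$\Gamma_\varphi(a)=\prod_{x\ne a}\left(1+\varphi^{\Delta_{ax}}\right). \tag{3}$$

For rational $\varphi$, evaluating (3) yields this set in time polynomial in $n$, $m$ and the bit length of $\varphi$. This is Theorem 2 of [6].

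### 5.2 THE TWO LIMITS

**Theorem 3** (cf. Elkind and Shah [6, Theorems 5 and 6])**.** *Let $\pi$ be a profile of $n$ votes over $m$ alternatives, and let $\varepsilon=8^{-nm}$. The set $\mathrm{MLE}^T_\varphi(\pi)$ is constant for $\varphi\in(0,\varepsilon]$, where it consists of Tideman winners. It is also constant for $\varphi\in[1-\varepsilon,1)$, where it consists of Borda winners. Both sets can be computed in polynomial time.*

*Proof.* For $a,b\in A$, the expression $\varphi^{nm}\left(\Gamma_\varphi(a)-\Gamma_\varphi(b)\right)$ is a sum of $2^m$ terms $\pm\varphi^j$ with $0\le j\le2nm$. Substituting $\varphi=z$ or $\varphi=1-z$ gives an integer polynomial in $z$. The absolute values of its coefficients sum to at most $2^m2^{2nm}\le1/\varepsilon$.

If this polynomial is nonzero, let $cz^k$ be its lowest term. For $0<z\le\varepsilon$, the other terms have total absolute value at most

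$$(1/\varepsilon-1)\,z^{k+1}<z^k\le|c|\,z^k.$$

So the comparison between $a$ and $b$ does not change on either interval. The two sets are therefore constant, and are found by evaluating (3) at $\varepsilon$ and $1-\varepsilon$, which have $O(nm)$ bits.

Finally, as $z\to0$ from above, (3) gives

$$\Gamma_z(a)=\Theta\!\left(z^{-\mathrm{SC}^{TD}(a)}\right),\qquad \Gamma_{1-z}(a)=2^{m-1}-2^{m-2}z\sum_{x\ne a}\Delta_{ax}+O(z^2).$$

For small $z$, a minimizer of the first expression has the least Tideman score. A minimizer of the second maximizes $\sum_{x\ne a}\Delta_{ax}=2\,\mathrm{SC}^{BD}(a)-n(m-1)$, and so is a Borda winner. □

## 6 DISCUSSION

The smallest Tideman score plays two roles in (2). Every ranking pays at least that much for its first alternative, and a Tideman winner can be lifted to the top of any ranking for at most that much. Together these give the factor 2. We do not know the best factor for profiles of rankings under the score (1), and we do not claim that 3/2 is tight.

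Elkind and Shah prove one further theorem, on the rule that collects the most likely winners over all noise levels. For completeness, Appendix B contains a proof. It relies on root isolation, as theirs does, and we do not present it as a simplification.

## References

[1] H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. In *Proc. of 28th NIPS*, 2014. arXiv:1410.7856.

[2] J. Bartholdi, C. A. Tovey, and M. A. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6:157–165, 1989.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[4] V. Conitzer, A. Davenport, and J. Kalagnanam. Improved bounds for computing Kemeny rankings. In *Proc. of 21st AAAI*, pages 620–626, 2006.

[5] A. Eigenwillig, V. Sharma, and C. K. Yap. Almost tight recursion tree bounds for the Descartes method. In *Proc. of ISSAC*, 2006.

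[6] E. Elkind and N. Shah. Electing the most probable without eliminating the irrational: Voting over intransitive domains. In *Proc. of 30th UAI*, 2014.

[7] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *Proc. of 39th STOC*, pages 95–103, 2007.

[8] N. Tideman. *Collective Decisions and Voting*. Ashgate, 2006.

## APPENDIX

## A TIGHTNESS OF THE FACTOR 2

We use the majority relation of the example in [6, Appendix D] as a single vote:

$$b\succ a,\quad a\succ x,\quad a\succ y,\quad b\succ y,\quad y\succ x,\quad x\succ b.$$

Here $C=0$, so the two versions of the Kemeny score agree. The Tideman scores of $a,b,x,y$ are $1,1,2,2$, so $a$ is a Tideman winner.

Every ranking violates a comparison in the cycle on $b,y,x$, and the ranking $b\succ a\succ y\succ x$ violates only $x\succ b$. Thus $b$ is a Kemeny winner with score 1. A ranking with $a$ first also violates $b\succ a$, so $\mathrm{SC}^{KM}(a)\ge2$.

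The original example consists of three rankings and has $C=5$. Its ratio is 2 for feedback but $7/6$ for the score (1), which is consistent with Corollary 2.

## B THE AGNOSTIC RULE

We use the following standard result (see [3, Chapter 10], or apply [5] to the square-free part of the polynomial).

**Fact:** Let $P$ be a nonzero integer polynomial, given by its list of coefficients, and let $J$ be a closed interval with rational endpoints. In polynomial time one can compute closed subintervals of $J$ with rational endpoints that together contain all roots of $P$ in $J$, with exactly one distinct root in each. In particular, one can decide whether $P$ has a root in $J$.

**Theorem 4** (Elkind and Shah [6, Theorem 8])**.** *Given a profile $\pi$, the set $\bigcup_{0<\varphi<1}\mathrm{MLE}^T_\varphi(\pi)$ can be computed in polynomial time.*

*Proof.* Fix $a\in A$. Let $\mathcal F$ consist of the nonzero polynomials among $\varphi^{nm}\left(\Gamma_\varphi(b)-\Gamma_\varphi(a)\right)$ for $b\in A$, and let $P$ be their product. The degree of $P$ is at most $2nm^2$ and its coefficients have absolute value at most $2^{m^2}$. All these polynomials can be expanded in polynomial time by multiplying one factor at a time.

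Alternative $a$ wins at $\varphi$ exactly when $f(\varphi)\ge0$ for all $f\in\mathcal F$. By Theorem 3, we may restrict $\varphi$ to $J=[\varepsilon,1-\varepsilon]$. The winning values form a closed subset of $J$. If this subset is nonempty, its least element is $\varepsilon$ or a root of $P$, since otherwise every $f$ would remain positive slightly to its left.

Test $\varepsilon$ directly, and isolate the roots of $P$ in $J$. If an interval $I$ isolates the root $\rho$, then no $f\in\mathcal F$ vanishes elsewhere in $I$. Hence $f(\rho)\ge0$ exactly when $f$ has a root in $I$ or is positive at the left endpoint of $I$. Both conditions can be checked in polynomial time. □
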